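# The optimal number of cuts in bundle-based max-plus pruning on the unitary group

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the max-plus curse-of-dimensionality-free method is applied to quantum gate synthesis, the value function is stored as a list of affine functions with unitary linear parts. The list is pruned according to an importance metric. Gaubert, Qu and Sridharan showed that on $U(n)$ this metric is the value of a convex program. They computed it by a bundle method, whose number of iterations did not appear to grow with the list.

We determine how small this number can be made. Suppose that a method accesses the list only by asking for one active function at a matrix of spectral norm at most 2. For $0<\varepsilon\le n$, computing the metric within $\varepsilon$ then takes $\Theta\big(n^2\ln(1+1/(n\varepsilon))\big)$ queries in the worst case. The lower bound holds for randomized methods. For $\varepsilon\ge 1/n$ the complexity is $\Theta(n/\varepsilon)$, the square root of the standard bound for bundle methods, and it is attained without solving any semidefinite program. We also show that $k$ well-chosen cuts determine the metric within $n/(k+\sqrt k)$, and that no smaller multiple of $n$ works in all dimensions.

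## I. INTRODUCTION

Dynamic programming reduces an optimal control problem to a Hamilton–Jacobi–Bellman equation, and the cost of solving this equation on a grid is exponential in the dimension. Max-plus methods [FM00, McE07] replace the grid by a list of basis functions whose minimum approximates the value function. Every time step multiplies the length of the list, so it has to be pruned. The usual criterion is the *importance metric* of a basis function, which measures the largest error caused by deleting it [MDG08, GMQ11].

In quantum gate synthesis [SGJM10], the basis functions are affine functions of an $n\times n$ matrix and have unitary linear parts. Gaubert, Qu and Sridharan [GQS14] proved that the importance metric on $U(n)$ does not change when the group is replaced by its convex hull. They solved the resulting convex program by a trust region bundle method. That method uses the list only through *scans*: at a given matrix, it finds one active basis function and adds it to its model as a cut. In their experiments on $SU(4)$, the number of iterations seemed independent of the length of the list. They gave no bound on it.

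The general theory provides some bounds. The objective is $2\sqrt n$-Lipschitz on a set of Frobenius radius $\sqrt n$. Hence level bundle methods reach accuracy $\varepsilon$ in $O(n^2/\varepsilon^2)$ scans [LNN95], and the center of gravity method in $O(n^2\ln(2n/\varepsilon))$ scans [NY83]. A rate interpolating between these regimes is given in [OOC26]. For general nonsmooth problems such rates are optimal, even with randomization [NY83, BGP17]. Faster rates are known for exp-concave losses [HAK07] and for strongly convex feasible sets [HLGS17]. Here, however, the objective is polyhedral and the feasible set has flat faces when $n\ge2$.

In this paper we show that the general rates are not optimal for pruning, and we find the optimal one. If scans are allowed at matrices of spectral norm at most 2, the worst-case number of scans is of order
$$
F(n,\varepsilon):=n^2\ln\Big(1+\frac1{n\varepsilon}\Big),\qquad 0<\varepsilon\le n .
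$$
For example, accuracy $\varepsilon=1$ takes $\Theta(n)$ scans, whereas the general bounds above are of order at least $n^2$. The lower bound covers every deterministic or randomized method based on such scans. For $n\ge 2$ it holds on instances whose metrics on $U(n)$ and $SU(n)$ coincide. If scans must stay in the convex hull of $U(n)$, our bounds match up to a factor $O(\ln(2n/\varepsilon))$. Methods that form weighted averages of the whole list use a stronger oracle [Nes05, KS24, KOS26], and our lower bound does not concern them.

Section II fixes the problem and the model. Section III finds the sharp dimension-free relation between the size of a bundle and its accuracy. Section IV proves the lower bound on the number of scans. Section V establishes the matrix inequality behind the faster rate, and Section VI uses it to attain the lower bound.

We use the following notation. The space $M_n(\mathbb C)$ carries the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. We write $\operatorname{Re}X=(X+X^*)/2$ for the Hermitian part, $\overline X$ for the entrywise conjugate, and $\mathrm i$ for the imaginary unit. The spectral and trace norms are $\|X\|_\infty$ and $\|X\|_1$, and the sup norm of a vector is $|y|_\infty$. The convex hull of $U(n)$ is $B(n)=\{X:\|X\|_\infty\le1\}$, and $\max_{X\in B(n)}\langle M,X\rangle=\|M\|_1$.

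## II. THE PRUNING PROBLEM ON THE UNITARY GROUP

### A. Problem class

An *instance* is a list of functions $\omega_i(X)=\langle P_i,X\rangle+c_i$, $i=0,\dots,m$, with $m\ge1$, $P_i\in U(n)$ and $c_i\in\mathbb R$. The importance metric of $\omega_0$ on $U(n)$ is
$$
\delta=\max_{X\in U(n)}\ \min_{1\le i\le m}\big(\omega_i(X)-\omega_0(X)\big).
$$
In [GQS14] it is denoted by $\bar\delta_0$ and serves as an upper bound for the metric on $SU(n)$. The main theorem of that paper states that the maximum over $B(n)$ has the same value.

The substitution $X\mapsto-P_0X$ preserves $U(n)$ and the spectral norm, and only the differences $c_i-c_0$ matter. So we assume that $P_0=-I$ and $c_0=0$. Put
$$
Q_i=-P_i,\qquad G_i=I-Q_i,\qquad \ell_i(X)=\langle G_i,X\rangle+c_i,\qquad \phi=\min_{1\le i\le m}\ell_i .
$$
Then $\delta=\max_{B(n)}\phi$. We call the functions $\ell_i$ *cuts*. Since $Q_i$ is unitary,
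$$
G_i^*G_i=G_iG_i^*=2\operatorname{Re}G_i,\qquad 0\preceq\operatorname{Re}G_i\preceq 2I. \tag{1}
$$

### B. Bundles and scans

A *bundle* is a nonempty set $J\subset\{1,\dots,m\}$. By the minimax theorem, it gives the upper bound
$$
\delta\le\delta_J:=\max_{X\in B(n)}\min_{i\in J}\ell_i(X)=\min_{\lambda}\Big(\Big\|\sum_{i\in J}\lambda_iG_i\Big\|_1+\sum_{i\in J}\lambda_ic_i\Big), \tag{2}
$$
where $\lambda$ ranges over the probability vectors on $J$.

A *scan* at a matrix $Y$ with $\|Y\|_\infty\le2$ returns the smallest index $i$ such that $\ell_i(Y)=\phi(Y)$, together with $G_i$ and $c_i$. A *method* knows $n$, $m$ and $\varepsilon$, and learns about the cuts only through scans. Its other computations are unrestricted, and it may use random bits.

Let $\mathcal K(n,\varepsilon)$ be the least $K$ for which some method, on every instance of dimension $n$, makes at most $K$ scans and returns a number within $\varepsilon$ of $\delta$ with probability at least $2/3$. Since the $c_i$ are arbitrary, $\mathcal K(n,\varepsilon)\ge1$. The algorithm of [GQS14], started with no cuts, is a method that makes at most two scans per iteration, both in $B(n)$.

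## III. SIZE OF THE FINAL BUNDLE

We first disregard the cost of finding the cuts. The following result is a matrix analogue of the optimal core-set theorem for enclosing balls [BC08]. Its proof uses Maurey's sampling argument [Pis81]. That argument usually gives an error of order $1/\sqrt k$, and (1) improves it to order $1/k$.

**Theorem 1.** *For every $k\ge1$, every instance has a bundle $J$ with $|J|\le k$ and*
$$
\delta_J\le\delta+\frac{n}{k+\sqrt k}.
$$
*For no $k$ can $1/(k+\sqrt k)$ be replaced by a smaller number independent of $n$.*

*Proof.* Let $\lambda$ be optimal in (2) for the full list, and put $M=\sum_i\lambda_iG_i$. Draw $k$ independent indices with law $\lambda$. Let $J$ be the set of these indices, and let $\tilde M$ and $\tilde c$ be the sample means of the corresponding $G_i$ and $c_i$. By (1),
$$
\mathbb E\,\tilde M^*\tilde M=\Big(1-\frac1k\Big)M^*M+\frac1k(M+M^*).
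$$
The number $\eta=1/(k+\sqrt k)$ satisfies $1/k-\eta=\eta/\sqrt k$. Hence
$$
(M+\eta I)^*(M+\eta I)-\mathbb E\,\tilde M^*\tilde M=\Big(\frac M{\sqrt k}-\eta I\Big)^*\Big(\frac M{\sqrt k}-\eta I\Big)\succeq0 .
$$
The function $A\mapsto\operatorname{tr}\sqrt A$ is concave and increasing on positive semidefinite matrices. Therefore $\mathbb E\|\tilde M\|_1\le\|M+\eta I\|_1\le\|M\|_1+\eta n$. By (2), $\mathbb E\,\delta_J\le\mathbb E(\|\tilde M\|_1+\tilde c)\le\delta+\eta n$, which proves the first assertion.

For the second, let $n=2^m$, and let $\Gamma_1,\dots,\Gamma_m$ be pairwise anticommuting Hermitian unitary matrices. One may take $\Gamma_a=\sigma_z^{\otimes(a-1)}\otimes\sigma_x\otimes I_2^{\otimes(m-a)}$, where $\sigma_x,\sigma_z$ are Pauli matrices. Put $x=1/(\sqrt k+1)$, $c_a=0$ and
$$
G_a=xI+\mathrm i\sqrt{2x-x^2}\,\Gamma_a .
$$
Each $I-G_a$ is unitary. For a probability vector $\lambda$, the matrix $M=\sum_a\lambda_aG_a$ satisfies $M^*M=\big(x^2+(2x-x^2)\sum_a\lambda_a^2\big)I$. Thus (2) gives
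$$
\delta_J=n\sqrt{x^2+(2x-x^2)/|J|}.
$$
This is at least $n/\sqrt k$ when $|J|\le k$, while $\delta/n\to x$ as $m\to\infty$. Finally, $1/\sqrt k-x=\eta$. ∎

## IV. LOWER BOUNDS ON THE NUMBER OF SCANS

The goal of this section is Theorem 2. We adapt the nested boxes of [NY83] and the string guessing argument of [BGP17]. Here the cuts must have the form $I-Q$, and the method must be prevented from estimating even the optimal value.

Until Theorem 2, $n$ is a power of two. Let $H_1,\dots,H_{n^2}$ be the tensor products of Pauli matrices and $I_2$ that have size $n$. They are Hermitian and unitary, and the matrices $H_a/\sqrt n$ form an orthonormal basis of the Hermitian matrices. Put
$$
t(X)=\langle I,X\rangle,\qquad b_a(X)=\langle \mathrm iH_a,X\rangle .
$$
If $X=C+\mathrm iB$ with $C,B$ Hermitian, then $t(X)=\operatorname{tr}C$ and $b_a(X)=\operatorname{tr}(H_aB)$. For $|\theta|\le1$, the matrix $\sqrt{1-\theta^2}\,I-\mathrm i\theta H_a$ is unitary. Hence, for any real $c$,
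$$
\big(1-\sqrt{1-\theta^2}\big)\,t+\theta b_a+c \tag{3}
$$
is an admissible cut.

Our instances depend on random signs, which we reveal gradually. To *read a sign vector $s$ along a real vector $y$* means the following. Visit the positions $a$ by decreasing $|y_a|$, breaking ties by increasing $a$. At each position, guess that $s_a=\operatorname{sign}y_a$, with $\operatorname{sign}0=1$, and then read $s_a$. Stop at the first wrong guess. If this happens at $a$, then
$$
s_ay_a=-|y_a|,\quad\text{and each unvisited }a'\text{ has }|y_{a'}|\le|y_a|,\text{ with equality only if }a'>a. \tag{4}
$$

**Lemma 1** (cf. [BGP17, Proposition III.3]). *Independent uniform signs are read in $K$ rounds. Before each reading, the position and a guess are chosen using only the signs already read and independent randomness. Each round ends no later than its first wrong guess. Then the expected number of distinct signs read is at most $2K$.*

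*Proof.* Conditionally on the past, a sign read for the first time is guessed correctly with probability $1/2$. So a round reads more than $j$ new signs with probability at most $2^{-j}$. Sum over $j\ge0$ and over the rounds. ∎

**Lemma 2.** *Let $s^1,\dots,s^L\in\{\pm1\}^{n^2}$ be independent and uniform, and let $Z=\sum_{j=1}^L\sum_a10^{-j}s^j_aH_a$. Then $\|Z\|_\infty\le n$ with probability at least $0.999$.*

*Proof.* For a unit vector $v\in\mathbb C^n$, Parseval's identity applied to $vv^*$ gives $\sum_a(v^*H_av)^2=n$. Since $\sum_j100^{-j}\le1/99$, Hoeffding's inequality gives $\mathbb P(|v^*Zv|>n/2)\le2e^{-99n/8}$. The unit sphere has a $1/4$-net with at most $9^{2n}$ points, and $\|Z\|_\infty$ is at most twice the maximum of $|v^*Zv|$ over such a net. The probability of failure is therefore at most $2\cdot81^ne^{-99n/8}<0.001$. ∎

**Proposition 1.** *Let $n$ be a power of two and let $k$ be an integer with $1\le k\le n^2$. If $\varepsilon<n/(8k)$, then $\mathcal K(n,\varepsilon)\ge k/6$. This remains true if scans are allowed at all matrices.*

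*Proof.* Choose $s\in\{\pm1\}^k$ and $\alpha\in\{1,\dots,k\}$ uniformly and independently. We define two instances $\mathcal I_+$ and $\mathcal I_-$, with values $\delta_+$ and $\delta_-$. Both contain the cuts $\ell_a=t+s_ab_a$ for $a\le k$. The last cut $\ell_{k+1}$ is a copy of $\ell_1$ in $\mathcal I_+$, and is $t-s_\alpha b_\alpha$ in $\mathcal I_-$.

In $\mathcal I_-$ two cuts have average $t$, so $\delta_-\le n$. For $\mathcal I_+$, let $B=\frac1{2k}\sum_{a\le k}s_aH_a$. Then $\|B\|_\infty\le1/2$, and $X=\sqrt{I-B^2}+\mathrm iB$ is unitary. We have
$$
t(X)\ge n-\operatorname{tr}B^2=n-\frac n{4k},\qquad s_ab_a(X)=\frac n{2k}.
$$
Hence $\delta_+-\delta_-\ge n/(4k)>2\varepsilon$.

Take a method as in the definition of $K=\mathcal K(n,\varepsilon)$, and run it on both instances with the same random bits. With probability at least $1/3$ both answers are correct, and then the two runs differ.

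To answer a scan of $\mathcal I_+$ at $Y$, read $s$ along $(b_a(Y))_{a\le k}$. By (4), the smallest minimizing index is a visited position, so the answer is determined by the signs read. If $\alpha$ is not visited, the reading stopped at some $a$ with
$$
t(Y)-s_\alpha b_\alpha(Y)\ge t(Y)-|b_a(Y)|=\ell_a(Y).
$$
The scan of $\mathcal I_-$ at $Y$ then has the same answer.

Thus the runs can differ only if $s_\alpha$ is read during the run on $\mathcal I_+$. That run is independent of $\alpha$, so by Lemma 1 this event has probability at most $2K/k$. Hence $2K/k\ge1/3$. ∎

**Proposition 2.** *Let $n$ be a power of two and let $L\ge1$ be an integer. If $128\,n\varepsilon<100^{-L}$, then $\mathcal K(n,\varepsilon)\ge n^2L/7$.*

*Proof.* Choose $s^1,\dots,s^L$ as in Lemma 2. Put $z^0=0$ and, for $1\le j\le L$,
$$
r_j=10^{-j},\qquad z^j=z^{j-1}+r_js^j,\qquad\theta_j=\frac{r_j}{16n},\qquad\psi_j=1-\sqrt{1-\theta_j^2}.
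$$
Note that $|z^{j'}-z^j|_\infty\le r_j/9$ for $j'\ge j$. Both instances contain, in lexicographic order, the cuts
$$
\ell_{j,a,\pm}=\psi_jt+\theta_j\big(r_j/2\pm(b_a-z^j_a)\big),\qquad 1\le j\le L,\quad 1\le a\le n^2,
$$
which have the form (3). The instance $\mathcal I_+$ ends with a copy of the first cut. The instance $\mathcal I_-$ ends with the zero cut, given by $Q=I$ and $c=0$.

Write $b=(b_a)_a$. The minimum of the cuts of level $j$ is
$$
f_j=\psi_jt+\theta_j\big(r_j/2-|b-z^j|_\infty\big).
$$
Clearly $\delta_-\le0$. By Lemma 2, the matrix $X=\frac{\mathrm i}n\sum_az^L_aH_a$ lies in $B(n)$ with probability at least $0.999$. It satisfies $t(X)=0$ and $b(X)=z^L$, so $f_j(X)\ge\theta_jr_j(\frac12-\frac19)$ for all $j$. On this event,
$$
\delta_+\ge\frac{\theta_Lr_L}4=\frac{100^{-L}}{64n}>2\varepsilon .
$$
As before, the runs of a method with $K=\mathcal K(n,\varepsilon)$ scans on the two instances differ with probability at least $1/3-0.001>2/7$.

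To answer a scan at $Y$, read $s^j$ along $b(Y)-z^{j-1}$ for $j=1,2,\dots$, until the first wrong guess. Suppose that it occurs at level $j$ and position $a$, and put $y=b(Y)-z^{j-1}$. Then
$$
|b_a(Y)-z^j_a|=|y_a|+r_j,\qquad |b_{a'}(Y)-z^j_{a'}|\le|y_{a'}|+r_j\quad\text{for all }a'.
$$
By (4), the scan does not return a cut of level $j$ at an unvisited position.

Moreover, $D:=|b(Y)-z^j|_\infty\ge r_j$. Since $\|Y\|_\infty\le2$, every level $j'$ satisfies $|\psi_{j'}t(Y)|\le2n\theta_{j'}^2=\theta_{j'}r_{j'}/8$. Therefore
$$
f_j(Y)\le-\tfrac38\theta_jD<0,\qquad f_{j'}(Y)\ge-\theta_{j'}(D+r_j/9)\ge-\tfrac19\theta_jD\quad(j'>j).
$$
So the scan returns neither a cut of a later level nor the last cut. All remaining cuts are determined by the signs read. Hence so is the answer, and it is the same for both instances.

The runs can therefore differ only if some scan makes no wrong guess, in which case all $n^2L$ signs are read. By Lemma 1 and Markov's inequality, this has probability at most $2K/(n^2L)$. Hence $2K/(n^2L)\ge2/7$. ∎

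**Theorem 2.** *There is an absolute constant $c>0$ such that $\mathcal K(n,\varepsilon)\ge c\,F(n,\varepsilon)$ for all $n\ge1$ and $\varepsilon>0$. For $n\ge2$, this holds even on the instances in which every $-P_i$ lies in $SU(n)$ and $\delta$ is attained on $SU(n)$.*

*Proof.* First let $n$ be a power of two. We distinguish three cases, using $F\le n/\varepsilon$.

- If $\varepsilon\ge n/16$, then $F\le16$, and $\mathcal K\ge1$ suffices.
- If $10^{-8}/n\le\varepsilon<n/16$, then $F\le\min\{19n^2,n/\varepsilon\}$. Apply Proposition 1 with $k=\min\{n^2,\lfloor n/(16\varepsilon)\rfloor\}\ge F/32$.
- If $n\varepsilon<10^{-8}$, take $L=\lfloor\frac14\log_{10}(1/(n\varepsilon))\rfloor$. Then $100^{-L}\ge\sqrt{n\varepsilon}>128n\varepsilon$ and $n^2L\ge F/20$. Apply Proposition 2.

Now let $n\ge2$ be arbitrary, and let $N$ be the power of two with $n/4<N\le n/2$. Given an instance $(Q_i,c_i)$ of dimension $N$, define an instance of dimension $n$ by
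$$
Q_i'=Q_i\oplus\overline{Q_i}\oplus I_{n-2N}\in SU(n),\qquad c_i'=2c_i .
$$
If $X_1,X_2$ are the first two diagonal $N\times N$ blocks of $X$, then $\ell_i'(X)=2\ell_i\big((X_1+\overline{X_2})/2\big)$. The map $X\mapsto(X_1+\overline{X_2})/2$ does not increase the spectral norm. So one scan of the old instance simulates one scan of the new one, and $\delta'\le2\delta$. Equality is attained at $U\oplus\overline U\oplus I\in SU(n)$, where $U\in U(N)$ is optimal for the old instance.

Hence the new instances require at least $\mathcal K(N,\varepsilon/2)$ scans. The inequality $F(N,\varepsilon/2)\ge F(n,\varepsilon)/16$ completes the proof. ∎

**Remark 1.** If $P_0$ is replaced by $0$, the convex program on $B(n)$ becomes harder. Delete $t$ from the cuts in Proposition 1, and use the $k=N^2$ Pauli products of size $N\le n$, tensored with $I_{n/N}$. Then $\delta_-\le0$. By Lemma 2, the matrix $\frac{\mathrm i}{10N}\sum_as_aH_a$ shows that $\delta_+\ge n/(10N)$ with probability at least $0.999$. The same proof shows that $N^2/7$ scans are needed when $\varepsilon<n/(20N)$. For $n$ a power of two and $1\le\varepsilon\le n$, this gives $\Omega(n^2/\varepsilon^2)$. The faster rate below must therefore use the term $P_0$.

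## V. CURVATURE OF THE RELAXED PROBLEM

Let $M\in M_n(\mathbb C)$ satisfy $A:=\operatorname{Re}M\succ0$. Then $M$ is invertible. Write $M=V\Sigma W^*$, with $V,W$ unitary and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\succ0$. The *polar factor* $U=VW^*$ satisfies $\langle M,U\rangle=\|M\|_1$. Define a Euclidean norm and its dual norm by
$$
\|D\|_M^2=\sum_{p,q}(\sigma_p+\sigma_q)\,|(V^*DW)_{pq}|^2,\qquad
\|G\|_{M,*}^2=\sum_{p,q}\frac{|(V^*GW)_{pq}|^2}{\sigma_p+\sigma_q}.
$$
The first norm measures the curvature of $B(n)$ at $U$ in the normal direction $M$.

**Lemma 3.** *For all $X\in B(n)$ and $G\in M_n(\mathbb C)$,*
$$
\|M\|_1-\langle M,X\rangle\ge\tfrac14\|U-X\|_M^2, \tag{5}
$$
$$
\|M+G\|_1\le\|M\|_1+\langle G,U\rangle+\|G\|_{M,*}^2 . \tag{6}
$$

*Proof.* Let $Z=V^*(U-X)W$. Since $I-Z\in B(n)$, both $Z^*Z$ and $ZZ^*$ are at most $Z+Z^*$. Thus
$$
\|U-X\|_M^2=\operatorname{tr}\Sigma(ZZ^*+Z^*Z)\le4\langle\Sigma,Z\rangle=4\langle M,U-X\rangle ,
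$$
which is (5). Writing $\rho=\|U-X\|_M$, we deduce
$$
\langle M+G,X\rangle\le\|M\|_1+\langle G,U\rangle+\rho\|G\|_{M,*}-\rho^2/4 .
$$
The last two terms add up to at most $\|G\|_{M,*}^2$. Maximizing over $X$ gives (6). ∎

Adding a cut to $M$ can decrease its singular values, but by (1) it cannot decrease $\operatorname{Re}M$. We therefore need to control the dual norm by $\operatorname{Re}M$ alone. The next lemma does this with a constant independent of $n$ and of the conditioning of $M$. It was suggested by Kato's comparison of fractional powers of accretive operators [Kat61].

**Lemma 4.** *If $G=I-Q$ with $Q\in U(n)$, then $\|G\|_{M,*}^2\le2\langle G,A^{-1}\rangle$.*

*Proof.* The identity
$$
\frac1{\sigma_p+\sigma_q}=\frac2\pi\int_0^\infty\frac{\tau^2\,d\tau}{(\sigma_p^2+\tau^2)(\sigma_q^2+\tau^2)}
$$
gives
$$
\|G\|_{M,*}^2=\frac2\pi\int_0^\infty\tau^2\operatorname{tr}\Big[G^*(MM^*+\tau^2I)^{-1}G\,(M^*M+\tau^2I)^{-1}\Big]d\tau .
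$$
Expanding $(M-\tau I/\sqrt3)^*(M-\tau I/\sqrt3)\succeq0$ yields
$$
M^*M+\tau^2I\succeq\frac{2\tau}3\big(\sqrt3A+\tau I\big).
$$
The same bound holds for $MM^*+\tau^2I$. Put $N_\tau=(\sqrt3A+\tau I)^{-1}$. Since $\operatorname{tr}(G^*EGE')$ is increasing in each of $E,E'\succeq0$, the integrand is at most $\frac94\operatorname{tr}(G^*N_\tau GN_\tau)$. By the Cauchy–Schwarz inequality and (1),
$$
\operatorname{tr}(G^*N_\tau GN_\tau)=\langle N_\tau G,GN_\tau\rangle\le\tfrac12\operatorname{tr}\big[N_\tau^2(GG^*+G^*G)\big]=2\langle G,N_\tau^2\rangle .
$$
Finally, $\int_0^\infty N_\tau^2\,d\tau=A^{-1}/\sqrt3$. Hence $\|G\|_{M,*}^2\le\frac{3\sqrt3}\pi\langle G,A^{-1}\rangle$, and $3\sqrt3/\pi<2$. ∎

## VI. A METHOD ATTAINING THE LOWER BOUND

### A. Moderate accuracy

The method aggregates its cuts into a single matrix and follows the polar factor of that matrix. Polar factors are used in a related way in online learning [JMMM26]. The log-determinant potential in our analysis comes from [HAK07], and linearly growing weights appear in [LSB12].

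These ingredients alone leave a logarithmic factor (Remark 2). To remove it, we scan at a point shifted away from the polar factor. The value found there limits how much the potential can grow in all later iterations.

> **Algorithm 1: Shifted polar method**
>
> **Parameter:** the number of scans $K\ge1$. Put $S=K(K+1)/2$ and $M_0=2KI$. Throughout, $A_k=\operatorname{Re}M_k$.
>
> **For** $k=1,\dots,K$:
> 1. $U_k\leftarrow$ the polar factor of $M_{k-1}$;
> 2. $Y_k\leftarrow U_k-kA_{k-1}^{-1}$;
> 3. scan at $Y_k$, obtaining the index $i_k$;
> 4. $M_k\leftarrow M_{k-1}+kG_{i_k}$.
>
> **Output:**
> $$v=\frac1S\sum_kk\,\phi(Y_k),\qquad u=\frac1S\Big(\|M_K\|_1+2Kn+\sum_kk\,c_{i_k}\Big),\qquad U_{\rm av}=\frac1S\sum_kk\,U_k .$$

By (1), $2KI=A_0\preceq A_1\preceq\dots\preceq A_K$. So the algorithm is well defined, and $\|Y_k\|_\infty\le3/2$. Besides the scan, the main work in an iteration is one singular value decomposition and one inversion.

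**Proposition 3.** *The output of Algorithm 1 satisfies*
$$
v\le\phi(U_{\rm av})\le\delta\le u\le v+\frac{48n}{K+1}. \tag{7}
$$
*Moreover, if $U_{K+1}$ is the polar factor of $M_K$ and $\hat X$ maximizes $\phi$ on $B(n)$, then*
$$
\|\hat X-U_{K+1}\|_{M_K}^2\le96Kn,\qquad \ell_i(U_{\rm av})\ge v+\frac K3\|G_i\|_{M_K,*}^2\quad(1\le i\le m). \tag{8}
$$

*Proof.* Every matrix $X$ with $\langle I,X\rangle\ge-n$ satisfies
$$
S\phi(X)\le\sum_kk\,\ell_{i_k}(X)=\langle M_K-2KI,X\rangle+\sum_kk\,c_{i_k}\le Su-\big(\|M_K\|_1-\langle M_K,X\rangle\big). \tag{9}
$$
Taking $X=\hat X$ gives $\delta\le u$. Put $g_k=u-\phi(Y_k)$ and $h_k=\log_2\det A_k$.

We first bound the gaps $g_k$ by the growth of $h_k$. The matrix
$$
E_k=A_{k-1}^{-1/2}(A_k-A_{k-1})A_{k-1}^{-1/2}
$$
satisfies $0\preceq E_k\preceq I$ by (1). Since $x\le\log_2(1+x)$ on $[0,1]$,
$$
k\langle G_{i_k},A_{k-1}^{-1}\rangle=\operatorname{tr}E_k\le h_k-h_{k-1}.
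$$
By (6), Lemma 4 and the definition of $Y_k$,
$$
\|M_k\|_1-\|M_{k-1}\|_1\le k\langle G_{i_k},U_k\rangle+2k^2\langle G_{i_k},A_{k-1}^{-1}\rangle\le k\langle G_{i_k},Y_k\rangle+3k(h_k-h_{k-1}).
$$
Add $kc_{i_k}$ to both sides and sum over $k$. Using $\|M_0\|_1=2Kn$ and summation by parts, we obtain
$$
\sum_kk\,g_k\le4Kn+3\sum_k(h_K-h_{k-1}). \tag{10}
$$

Conversely, we bound the growth of $h_k$ by the gaps. We have
$$
\langle I,U_k\rangle=\operatorname{tr}\big[A_{k-1}(M_{k-1}^*M_{k-1})^{-1/2}\big]\ge0,\qquad k\operatorname{tr}A_{k-1}^{-1}\le n/2 .
$$
So (9) applies to $Y_k$. As $\langle M_K,U_k\rangle\le\|M_K\|_1$, it gives $Sg_k\ge k\operatorname{tr}(A_KA_{k-1}^{-1})>0$. The arithmetic–geometric mean inequality, applied to the positive eigenvalues of $A_KA_{k-1}^{-1}$, now yields
$$
h_K-h_{k-1}\le n\log_2\frac{Sg_k}{kn}. \tag{11}
$$

Let $\zeta=\frac1{Kn}\sum_kkg_k$. We combine (10) and (11), and then use the concavity of the logarithm and $K!\ge((K+1)/e)^K$:
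$$
\zeta\le4+\frac3K\sum_k\log_2\Big(\frac{kg_k}n\cdot\frac S{k^2}\Big)\le4+3\log_2\frac{\zeta S}{(K!)^{2/K}}\le4+3\log_2(4\zeta).
$$
The function $x-3\log_2(4x)$ exceeds $4$ at $x=24$ and increases from there on. Hence $\zeta\le24$, that is,
$$
S(u-v)\le24Kn. \tag{12}
$$
This is the last inequality in (7).

Next, $\operatorname{Re}G_i\succeq0$ and $A_{k-1}^{-1}\succeq A_K^{-1}$ imply that, for all $i$ and $k$,
$$
\ell_i(U_k)=\ell_i(Y_k)+k\langle G_i,A_{k-1}^{-1}\rangle\ge\phi(Y_k)+k\langle G_i,A_K^{-1}\rangle .
$$
Average these inequalities with weights $k/S$. Since $\sum_kk^2/S=(2K+1)/3$, Lemma 4 gives the second part of (8). As $U_{\rm av}\in B(n)$, it follows that $v\le\phi(U_{\rm av})\le\delta$. Finally, (5), (9) and (12) give
$$
\tfrac14\|\hat X-U_{K+1}\|_{M_K}^2\le S(u-\delta)\le24Kn. \qquad ∎
$$

### B. High accuracy

For $\varepsilon<1/n$, we stop Algorithm 1 after $n^2$ scans and continue with a cutting plane method in the norm $\|\cdot\|_{M_K}$. We need a Euclidean estimate of a known type (compare [OOC26]). We derive it from two classical facts.

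- *Grünbaum's inequality for log-concave densities* [LV07]: a closed half-space that contains the barycenter of a log-concave probability density has mass at least $1/e$.
- *Šidák's inequality* [Šid67]: the standard Gaussian measure of a finite intersection of slabs symmetric about the origin is at least the product of their measures.

**Lemma 5.** *Let $R,r>0$. There is a rule that chooses points $z_1,z_2,\ldots\in\mathbb R^d$, where $z_j$ depends only on previously supplied unit vectors $w_1,\dots,w_{j-1}$, with the following property. If some $x$ with $|x|\le R$ satisfies $w_j\cdot(x-z_j)\ge r$ for $j=1,\dots,N$, then*
$$
N\le\frac{5d}2\Big(\frac12+\ln\max\Big\{1,\frac{2R}{r\sqrt d}\Big\}\Big).
$$

*Proof.* By scaling, assume $R=\sqrt d$. Let $\gamma$ be the standard Gaussian measure and let $\Pi_0=\mathbb R^d$. Take for $z_j$ the barycenter of $\gamma$ restricted to $\Pi_{j-1}$, and put
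$$
\Pi_j=\Pi_{j-1}\cap\{y:w_j\cdot(y-z_j)\ge0\}.
$$
By Grünbaum's inequality, $0<\gamma(\Pi_j)\le(1-1/e)^j$.

Let $T=\{y:|w_j\cdot y|\le2\text{ for all }j\le N\}$ and $a=\min\{1,r/2\}$. Then $x+aT\subset\Pi_N$. Using in turn the symmetry of $T$, a change of variables and Šidák's inequality, we get
$$
\gamma(x+aT)\ge e^{-|x|^2/2}\gamma(aT)\ge e^{-d/2}a^d\gamma(T)\ge e^{-d/2}a^d\,0.95^N .
$$
The conclusion follows because $\ln\big(0.95/(1-1/e)\big)>2/5$. ∎

**Theorem 3.** *Let $n\ge1$ and $0<\varepsilon\le n$. There is a deterministic method, scanning only at matrices of spectral norm at most $3/2$, that returns a number in $[\delta-\varepsilon,\delta]$ and a matrix $X\in B(n)$ with $\phi(X)\ge\delta-\varepsilon$. Its number of scans is at most*
$$
\frac{48n}\varepsilon\quad\text{if }\varepsilon\ge\frac1n,\qquad\qquad n^2+1+5n^2\ln\frac{550}{n\varepsilon}\quad\text{if }\varepsilon<\frac1n .
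$$
*Consequently $\mathcal K(n,\varepsilon)=\Theta\big(n^2\ln(1+1/(n\varepsilon))\big)$, with absolute constants.*

*Proof.* If $\varepsilon\ge1/n$, apply Proposition 3 with $K=\lfloor48n/\varepsilon\rfloor$, and return $v$ and $U_{\rm av}$.

If $\varepsilon<1/n$, run Algorithm 1 with $K=n^2$, and write $M=M_K$. Regard $M_n(\mathbb C)$ as a Euclidean space of dimension $d=2n^2$, with norm $\|\cdot\|_M$ and origin $U_{K+1}$. Put
$$
R=\sqrt{96n^3},\qquad r=\frac{\varepsilon n^{3/2}}{24},\qquad\theta=\frac{n\varepsilon}{96}.
$$
By (8), $\hat X$ lies within distance $R$ of the origin. When the rule of Lemma 5 proposes a point $Z_j$, let $X_j$ be its projection on $B(n)$ in this norm. We supply $w_j$ as follows.

If $\|X_j-Z_j\|_M\ge r$, let $w_j$ be the unit vector in the direction $X_j-Z_j$. Since $B(n)$ is convex, $w_j\cdot(\hat X-Z_j)\ge r$.

Otherwise, scan at $Y=(1-\theta)X_j+\theta U_{\rm av}\in B(n)$, obtaining an index $i$. If $G_i=0$, then $\phi(Y)=c_i\ge\delta$, so $Y$ is optimal and we stop. If $G_i\neq0$, put $\rho=\|G_i\|_{M,*}$, and let $w_j$ be the unit vector representing the linear form $\langle G_i,\cdot\rangle/\rho$. Suppose that $\phi(Y)<\delta-\varepsilon$. By (7) and (8),
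$$
(1-\theta)\big(\delta-\ell_i(X_j)\big)>\varepsilon+\theta\big(\ell_i(U_{\rm av})-\delta\big)\ge\varepsilon-\frac{48\theta}n+\frac{\theta n^2\rho^2}3=\frac\varepsilon2+\frac{\varepsilon n^3\rho^2}{288}\ge2r\rho .
$$
Since $\ell_i(\hat X)\ge\delta$, this gives $w_j\cdot(\hat X-X_j)\ge2r$. As $\|X_j-Z_j\|_M<r$, we again have $w_j\cdot(\hat X-Z_j)\ge r$.

Thus the hypothesis of Lemma 5 holds until a scan finds $\phi(Y)\ge\delta-\varepsilon$. We have $2R/(r\sqrt d)=48\sqrt{48}/(n\varepsilon)$ and $48\sqrt{48e}<550$. So such a scan occurs within $1+5n^2\ln(550/(n\varepsilon))$ rounds. We return the best point scanned in this second stage, together with its value.

Both bounds are $O(F(n,\varepsilon))$, and Theorem 2 gives the matching lower bound. ∎

The second stage bounds only the number of scans. We make no claim about the cost of computing its barycenters.

**Remark 2.** Suppose that scans must lie in $B(n)$, as they do in [GQS14]. Theorem 2 still applies. If we take $Y_k=U_k$ in Algorithm 1, all scans are unitary, and both (10) and $v\le\delta\le u$ remain valid. Since $2KI\preceq A_k\preceq K(K+3)I$, inequality (10) gives $u-v=O(n\ln(K+1)/K)$. Together with the center of gravity method, this matches Theorem 2 within a factor $O(\ln(2n/\varepsilon))$ for all $\varepsilon\le n$, and within a constant factor for $\varepsilon\le n^{-2}$. We do not know whether the logarithm is necessary in this restricted model.
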